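# Basins of attraction of least-squares feedback networks up to the edge of chaos

Claude

*Autonomous unpublished manuscript*

Least-squares training makes the target an equilibrium of a feedback network, but does not guarantee that the dynamics will reach it. Here we prove global convergence results for large tanh networks with Gaussian weights trained on stationary targets. We assume that the target state lies strictly below the edge of chaos; the untrained network may be chaotic. If a nonzero input is independent of the feedback vector, then for any fixed initial condition of bounded mean square the trained network converges exponentially to its target with high probability. For correlated vectors this remains true as long as the input does not reduce the norm of the total drive. If the input and the total drive form an obtuse angle, the output instead keeps the wrong sign over any fixed time horizon, even when the target is locally stable. We also consider networks without input, trained on a fixed number of one-hot targets through independent feedback vectors. For initial states generated by finitely many network operations, and away from ties, the dynamics converge to the nearest stored state or mirror image. The proofs retain all correlations between the readout and the random bulk, and rest on a concavity inequality for the Gaussian kernel of tanh.

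## 1. Introduction

A random recurrent network can be trained by feeding a linear readout back into it and adjusting only the readout weights (Jaeger, 2001; Sussillo and Abbott, 2009). In the simplest protocol, the feedback is clamped to the target, the readout is fitted by least squares (LS), and the loop is then closed. The fit constrains the network at one point of its phase space. Whether training succeeds depends on what happens elsewhere.

Rivkind and Barak (2017) computed the local stability of LS solutions by mean-field methods. Mastrogiuseppe and Ostojic (2019) raised the question of global stability. They projected the readout on the input and feedback directions, neglected its correlations with the bulk, and counted the fixed points of the resulting model. This explained many simulations, but gave qualitative mismatches for strong bulks and parallel inputs. Schuessler et al. (2020) included correlations for readouts with Gaussian entries, again at the level of fixed points and their linear stability. Dynamical mean-field equations have been derived for online learning (Fournier and Urbani, 2023; Vaidya, 2026).

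A list of fixed points does not determine the basin of the target, since it excludes neither limit cycles nor chaos. The difficulty is greatest when the untrained network is chaotic (Sompolinsky et al., 1988), because chaos is then suppressed only if the feedback is already large enough. Deterministic certificates based on contraction or diagonal stability (Jaeger, 2001; Retnaraj et al., 2026) yield a unique attracting equilibrium, and do not cover this situation.

In this work, we prove that LS-trained networks reach their targets from distant initial conditions, for any bulk strength at which the target lies strictly below the edge of chaos. For one association, explicit conditions on the geometry of the input and feedback vectors guarantee success or failure (Theorem 1). They follow from an exact scalar equation that accounts for the correlations (Theorem 2). For several one-hot associations without input, the basins are Voronoi cells within the class of initial states defined in Section 2 (Theorem 3). The convergence statements hold for all times in finite networks, with probability tending to one as the size grows. To our knowledge, they are the first of this kind for trained networks with a chaotic bulk.

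Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) reduces the dynamics to one differential equation and one differential inequality. The main new ingredient is a kernel inequality that controls this system far from the target. A random matrix estimate then carries the result to infinite times.

## 2. The setup

We consider the network

$$\dot x=-x+g\chi\phi(x)+mz+I,\qquad z=n^T\phi(x),\qquad \phi=\tanh. \tag{1}$$

The entries of the $N\times N$ matrix $\chi$ are independent $\mathcal N(0,1/N)$ variables, and $g\ge0$. The pairs $(m_i,I_i)$ are i.i.d. centered Gaussians, independent of $\chi$, with variances $\sigma_m^2,\sigma_I^2$ and covariance $\sigma_{mI}$. We call $m$ and $I$ the input vectors.

We write $\langle x,x'\rangle=N^{-1}\sum_ix_ix_i'$ and $\|x\|^2=\langle x,x\rangle$. Matrices carry the operator norm. "Whp" means with probability tending to one as $N\to\infty$, and $o(1)$ denotes a quantity tending to zero in probability. Positive constants $C,\kappa,\lambda$ do not depend on $N$ and may change between lines. Recall that $\|\chi\|\le3$ whp.

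To train on a target $A\neq0$, one clamps $z=A$ and waits for the open-loop equilibrium $x^*$. The LS readout is

$$x^*=g\chi\phi(x^*)+Am+I,\qquad n=\frac{A\,\phi(x^*)}{N\|\phi(x^*)\|^2}. \tag{2}$$

**Mean-field parameters.** Let $K(\Delta,\Delta',\Gamma)=\mathbb E\,\phi(Y)\phi(Y')$ for centered Gaussians with variances $\Delta,\Delta'$ and covariance $\Gamma$. Put $Q(\Delta)=K(\Delta,\Delta,\Delta)$, which is bounded, increasing and concave (Appendix B). Let $\sigma^2(z)=\sigma_m^2z^2+2\sigma_{mI}z+\sigma_I^2$. When $\sigma(z)>0$, define $\Delta(z)>0$ and $\gamma(z)$ by

$$\Delta(z)=g^2Q(\Delta(z))+\sigma^2(z),\qquad \gamma(z)=g^2\,\mathbb E\,\phi'\big(\sqrt{\Delta(z)}\,Z\big)^2, \tag{3}$$

with $Z$ standard Gaussian. Throughout, we assume

$$\sigma(A)>0,\qquad \gamma:=\gamma(A)<1. \tag{4}$$

This is the usual condition for the bulk eigenvalues at the target to be stable, and $\gamma=1$ is the edge of chaos. It holds for $g\le1$, and for every $g$ when the drive $Am+I$ is strong enough.

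With $\Delta_*=\Delta(A)$ and $X\sim\mathcal N(0,\Delta_*)$, set

$$q=\mathbb E\phi(X)^2,\quad p=\frac{\mathbb E[X\phi(X)\phi'(X)]}{q},\quad L=\frac{\Delta_*\mathbb E\phi'(X)^2}{q},\quad G=\frac{g^2q}{\Delta_*}.$$

Then $0<p<1$ and $GL=\gamma$. The geometry enters through

$$\beta=\frac{\sigma_I^2+A\sigma_{mI}}{\Delta_*},\qquad s^2=\frac{\sigma_I^2}{\Delta_*}-\beta^2.$$

**Initial conditions.** A *probe* consists of the input vectors, finitely many vectors from an independent sequence of standard Gaussian vectors, and a fixed number of products $\chi\psi_1,\dots,\chi\psi_r$. Each $\psi_j$ is a measurable function of the preceding vectors. Let $V$ be the span of the vectors in the probe.

A random vector $b$ is *accessible* if its norm is bounded by a constant whp and, for every $\eta>0$, some probe determines a vector $\hat b\in V$ with $\|b-\hat b\|\le\eta$ whp. An initial condition is *admissible* if

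$$x(0)=a+b,\qquad a\ \text{deterministic},\quad \sup_N\|a\|<\infty,\quad b\ \text{accessible}.$$

This class contains every fixed state of bounded mean square. It also contains the sums of such states with linear combinations of $m$, $I$ and $x^*$, and the states reached from these in a fixed time.

We say that the network *converges to* $x^*$ if there are constants $C,\lambda$ such that, whp,

$$\|x(t)-x^*\|\le Ce^{-\lambda t}\quad\text{for all }t\ge0.$$

For the trained network, $z(t)$ then tends to $A$ at the same rate. Our first statement shows that the training protocol is well defined.

**Proposition 1.** *Under (4), the open-loop network has whp an equilibrium $x^*$ that is accessible and satisfies $\|x^*\|^2=\Delta_*+o(1)$. The open-loop network converges to it from any deterministic initial condition of bounded norm.*

## 3. Basins of attraction

### 3.1 A single association

**Theorem 1.** *Assume (4), and let $x(0)$ be admissible.*

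*(i) Suppose that $\sigma_I>0$ and $\sigma_I^2+2A\sigma_{mI}\ge0$. If $\langle x(0),x^*\rangle\ge-o(1)$, the trained network converges to $x^*$. If in addition $\beta>(1-p)/(2-p)$, no condition on the overlap is needed.*

*(ii) Suppose that $\sigma_I^2+A\sigma_{mI}<0$ and $\langle x(0),x^*\rangle\le o(1)$. There is $\kappa>0$ such that, for every fixed $T$, whp $z(t)/A\le-\kappa$ for all $1\le t\le T$.*

*(iii) Given $\sigma_m,\sigma_I>0$, there is $\epsilon>0$, independent of $g$ and $A$, such that for $|\sigma_{mI}|\le\epsilon$ statement (i) holds whenever $\sigma_I^2+A\sigma_{mI}>0$.*

A deterministic initial condition has overlap $o(1)$ with $x^*$, so it satisfies the overlap conditions of both (i) and (ii).

In geometrical terms, (i) requires $\|Am+I\|\ge\|Am\|$ in the large-$N$ limit. It covers every target satisfying (4) when $m$ and a nonzero $I$ are independent. Case (ii) is that of an obtuse angle between $I$ and $Am+I$. It occurs for large targets of one sign as soon as $\sigma_{mI}\ne0$, and includes targets that are locally stable (Lemma 5). For weak overlaps, (iii) shows that the right angle is a sharp threshold.

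For the remaining geometries, define

$$\Psi(z)=\frac Aq\,K\big(\Delta(z),\Delta_*,\Gamma(z)\big),\qquad \Gamma(z)=\frac{g^2qz}{A}+\sigma_m^2Az+\sigma_{mI}(A+z)+\sigma_I^2. \tag{5}$$

**Theorem 2.** *Assume (4) and $\beta>0$. If $\Psi(z)=z$ has no solution strictly between $0$ and $A$, the trained network converges to $x^*$ from every admissible initial condition with $\langle x(0),x^*\rangle\ge-o(1)$.*

*Conversely, if it has such a solution with $\gamma(z)<1$, convergence fails from some admissible initial condition of positive overlap. In particular, the criterion is necessary and sufficient for $g\le1$.*

A static equation thus suffices to exclude cycles and chaos for these initial conditions, even if the clamped network is chaotic at intermediate values of $z$.

### 3.2 Several associations

Now let $I=0$, fix $M\ge1$, and replace $mz$ in (1) by $\sum_{\mu=1}^Mm^\mu z_\mu$. The input vectors $m^\mu$ are independent copies of $m$. Let $x^\mu$ be the open-loop equilibrium for the drive $Am^\mu$. The outputs are $z_\mu=(n^\mu)^T\phi(x)$, where $n^\mu$ is the minimum-norm solution of $(n^\mu)^T\phi(x^\nu)=A\delta_{\mu\nu}$. By symmetry, each $-x^\mu$ is also an equilibrium.

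**Theorem 3.** *Assume (4). Let $x(0)$ be admissible, and suppose that for some $\mu$, some sign and some $\eta>0$, whp*

$$\pm\langle x(0),x^\mu\rangle\ \ge\ \eta+\max_{\nu\ne\mu}|\langle x(0),x^\nu\rangle|,$$

*where an empty maximum is zero. Then the trained network converges to $\pm x^\mu$.*

The stored states have asymptotically equal norms, so the network selects the nearest of the $2M$ points $\pm x^\mu$. An arbitrarily weak fixed cue therefore retrieves a stored state out of chaotic activity. No mixture state captures such a trajectory, in contrast with the Hopfield model (Amit et al., 1985). Roudi and Treves (2003) had found, by a mean-field stability analysis, that graded patterns can destabilize symmetric mixtures in threshold-linear networks.

## 4. Mean-field description

### 4.1 Reduction to two order parameters

Call a vector *computable* if it satisfies the definition of accessibility without the requirement $\hat b\in V$. The following form of Gaussian conditioning is proved in Appendix A.

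**Lemma 1.** *Let $h_1,\dots,h_r$ be accessible, $\psi,\psi'$ computable, and $a$ deterministic of bounded norm.*

*(a) The empirical law of the entries of $(h_1,\dots,h_r)$ is within $o(1)$, in quadratic Wasserstein distance, of the centered Gaussian law with covariance $\langle h_j,h_l\rangle$. In averages of bounded Lipschitz functions, these entries are asymptotically independent of those of $a$. Also $\langle a,h_j\rangle=o(1)$.*

*(b) The vector $\chi\psi$ is accessible and has overlap $o(1)$ with each input vector, and $\langle\chi\psi,\chi\psi'\rangle=\langle\psi,\psi'\rangle+o(1)$.*

*(c) The vectors $\phi(h_1+a)$ and $\phi'(h_1)h_2$ (entrywise product) are computable. Along the open-loop or trained dynamics started at an admissible $a+b$, the vector $x(t)-e^{-t}a$ is accessible for each fixed $t$.*

Put $\theta=z/A$ and $\psi=\phi(x)-\theta\phi(x^*)$. By (2), the trained dynamics read exactly

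$$\dot x=-x+\theta x^*+(1-\theta)I+g\chi\psi,\qquad \langle\psi,\phi(x^*)\rangle=0. \tag{6}$$

The correlated part of the bulk has combined with $m$ to form $x^*$. We describe the state by

$$c=\frac{\langle x,x^*\rangle}{\|x^*\|^2},\qquad y=\frac{\|x-cx^*\|^2}{\|x^*\|^2},$$

so that the target is $(c,y)=(1,0)$. Define

$$\Theta(c,y)=\frac{K(\Delta_*(c^2+y),\Delta_*,c\Delta_*)}q,\qquad U(c,y)=\frac{Q(\Delta_*(c^2+y))}q.$$

With $X'$ an independent copy of $X$, we have $q\Theta=\mathbb E\,\phi(cX+\sqrt yX')\phi(X)$. Thus $\Theta$ is smooth on $y\ge0$ and odd in $c$, and $\Theta^2\le U$. For $c>0$ it is positive, $\partial_y\Theta<0$ by (13) below, and $\Theta(\cdot,0)$ is increasing and strictly concave. At $(1,0)$, Gaussian integration by parts gives

$$\Theta=U=1,\quad \partial_c\Theta=p,\quad \partial_y\Theta=\tfrac12(p-L),\quad \partial_cU=2p,\quad\partial_yU=p. \tag{7}$$

**Lemma 2.** *For every $T$ and $\eta>0$, whp $(c,y,\theta)$ is uniformly within $\eta$ on $[0,T]$ of a Lipschitz path satisfying, almost everywhere,*

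$$\begin{aligned}
&\dot c=-c+\beta+(1-\beta)\theta,\\
&\dot y\le-y+s^2(1-\theta)^2+G\,(U-\theta^2)+Ce^{-t},\\
&|\theta-\Theta(c,y)|\le Ce^{-t}|c|,\qquad \theta=Hc\ \text{ with }\ C^{-1}\le H(t)\le C.
\end{aligned}\tag{8}$$

*The constant $C$, and the bounds on the path and its Lipschitz constant, do not depend on $T$. Non-strict inequalities on the initial values that hold up to $o(1)$ can be imposed on the path.*

We call these *mean-field paths*.

*Proof.* Whp $\theta$, $\|x\|$ and $\|\dot x\|$ are bounded for all times. By Lemma 1(b), $\chi\psi$ has overlap $o(1)$ with $m$, $I$ and $\chi\phi(x^*)$, hence with $x^*$. Its squared norm is $\|\phi(x)\|^2-q\theta^2+o(1)$. Likewise $\langle I,x^*\rangle=\beta\Delta_*+o(1)$, and the part of $I$ orthogonal to $x^*$ has squared norm $s^2\Delta_*+o(1)$.

Projecting (6) on $x^*$ gives the first line of (8), up to $o(1)$. The orthogonal part $w=x-cx^*$ obeys an equation $\dot w=-w+f$, so $\frac{d}{dt}\|w\|^2\le-\|w\|^2+\|f\|^2$. This gives the second line, with $\|\phi(x)\|^2/q$ in place of $U$.

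By Lemma 1(a,c), the entries of $(x,x^*)$ are asymptotically distributed as $(cX+\Xi,X)$. Here $\Xi$ is independent of $X$, has second moment $\Delta_*y$, and is the sum of a Gaussian and an independent $e^{-t}a_i$ with $i$ uniform. Up to $o(1)$,

$$q\theta=c\;\mathbb E\Big[X\phi(X)\int_0^1\phi'(vcX+\Xi)\,dv\Big].$$

The expectation lies between two positive constants, since $c$ and $\mathbb E\Xi^2$ are bounded. Replacing $e^{-t}a_i$ by a centered Gaussian of equal second moment changes it by at most $Ce^{-t}$, and turns $\theta$ into $\Theta$. The same replacement shows that $\|\phi(x)\|^2/q$ is within $Ce^{-t}+o(1)$ of $U$.

The errors $o(1)$ are uniform on $[0,T]$ by equicontinuity in time. The Arzelà–Ascoli theorem concludes the proof. ∎

At late times, (8) becomes

$$\dot c=F:=-c+\beta+(1-\beta)\Theta,\qquad \dot y\le W:=-y+s^2(1-\Theta)^2+G(U-\Theta^2). \tag{9}$$

The exact evolution of $y$ depends on the whole history of the activity. We will only need this upper bound.

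### 4.2 A kernel inequality

The next lemma bounds the fluctuations generated by the bulk at any distance from the target. It is proved in Appendix B.

**Lemma 3.** *Let $\alpha=\pi q/2$ and $k=\sin^3\alpha/(\alpha^3\cos\alpha)-1$. Then $k>0$, $L\le2+4k$, and for all $c>0$, $y\ge0$,*

$$Ly-(U-\Theta^2)\ \ge\ \Big(\frac{c^2}{\Theta^2}-1\Big)(1-\Theta^2)+k\,\frac{c^2}{\Theta^2}(1-\Theta^2)^2. \tag{10}$$

The first term on the right equals $c^2/\Theta^2+\Theta^2-1-c^2$. This is convex in $\Theta$, so it is at least its tangent $2(c-1/c)(\Theta-c)$ at $\Theta=c$. Without input we have $\beta=s=0$, and therefore along (9)

$$\mathcal L=Ly+c^2-2\log c\qquad\text{satisfies}\qquad \dot{\mathcal L}\le-(1-\gamma)(U-\Theta^2)\le0. \tag{11}$$

The mean-field dynamics thus have an explicit Lyapunov function on the whole half-space $c>0$, although the connectivity is not symmetric.

### 4.3 Absence of hidden attractors

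With an input, we use the following condition on the nullcline of $c$:

> **(N)** $W<0$ at every point with $c>0$, $y\ge0$ and $F=0$, other than $(1,0)$.

**Lemma 4.** *Assume $\beta\ge0$ and (N). A Lipschitz solution of (9) on $(-\infty,0]$ that stays in a compact subset of $\{c>0,\ y\ge0\}$ is identically $(1,0)$.*

*Proof.* Put $\delta=|c-1|$. Near $(1,0)$, (7) gives

$$\dot\delta\le-\big(1-(1-\beta)p\big)\delta+Cy+O(\delta^2+y^2),\qquad \dot y\le-(1-\gamma)y+O(\delta^2+y^2).$$

For a large constant $C'$, the quantity $\delta+C'y$ therefore decays exponentially near $(1,0)$. It is enough to show that the solution comes arbitrarily close to $(1,0)$ at arbitrarily early times. We may assume that it avoids this point on some half-line $(-\infty,t_0]$.

Let $\beta\neq1$. Almost everywhere,

$$\ddot c=(\partial_cF)\,\dot c+(1-\beta)(\partial_y\Theta)\,\dot y.$$

Near a zero of $\dot c$, condition (N) bounds $\dot y$ above by a negative constant. Hence $\dot c$ crosses zero strictly, always in the direction given by the sign of $1-\beta$. It has at most one zero on the half-line, so $c$ converges as $t\to-\infty$. Since $\dot c$ is Lipschitz, $\dot c\to0$. Since $F$ is strictly monotone in $y$, the variable $y$ converges too.

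If $\beta=1$, boundedness forces $c\equiv1$. Then $y$ is decreasing by (N), and again converges.

In both cases the limit satisfies $F=0$. It also satisfies $W\ge0$, since otherwise $y$ would be unbounded in the past. By (N), the limit is $(1,0)$. ∎

Mean-field paths describe fixed time intervals only. The passage to infinite times uses a basin whose radius does not shrink with $N$ (Appendix C).

**Lemma 5.** *Assume (4) and $(1-\beta)p<1$. There are $\epsilon,C,\lambda>0$ such that, whp, every trajectory of the trained network starting within $\epsilon$ of $x^*$ satisfies $\|x(t)-x^*\|\le Ce^{-\lambda t}$ for all $t\ge0$. The same holds for each $x^\mu$ in Section 3.2.*

The value $(1-\beta)p$ is the stability outlier computed by Rivkind and Barak (2017) and, with an input, by Mastrogiuseppe and Ostojic (2019).

## 5. Convergence of trained networks

### 5.1 From the nullcline to the finite network

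Assume $\beta>0$ and (N), and consider mean-field paths with $c(0)\ge0$. By (8), $\dot c-\beta$ is a bounded multiple of $c$. Hence

$$c(t)\ge\beta\int_0^te^{-Cv}\,dv,$$

and $c$ is bounded below by a positive constant for $t\ge1$.

For each $\eta>0$, there is then a $T$ such that all these paths on $[0,T]$ end within $\eta$ of $(1,0)$. Otherwise, take counterexamples with $T\to\infty$ and shift them to end at time zero. A subsequence converges to a solution of (9) that contradicts Lemma 4.

By Lemma 2, the finite network enters the ball of Lemma 5 at a fixed time, whp. It therefore converges to $x^*$.

It remains to verify (N). At the points concerned, write $\theta=\Theta(c,y)$. We have

$$c=\theta+\beta(1-\theta),\qquad 0<\theta<1. \tag{12}$$

Indeed, $\theta\ge1$ would imply $\Theta(c,0)\geq1$, hence $c\ge1$. Strict concavity would then give $\theta\le\Theta(c,0)\le c$, with $\theta=c$ only at $(1,0)$. But $F=0$ and $\theta\ge1$ give $c\le\theta$.

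### 5.2 Proof of Theorem 1

**Part (i).** The hypotheses give $\beta>0$ and $s^2\le\beta(2-\beta)$. In particular $s^2\le\omega:=\min(1,2\beta)$. At a point satisfying (12), we have $c\ge\theta$ and $(1+\theta)/\theta>2$. It follows that

$$\Big(\frac{c^2}{\theta^2}-1\Big)(1-\theta^2)=(1-\theta)^2\beta\,\frac{(c+\theta)(1+\theta)}{\theta^2}\ge4\beta(1-\theta)^2,$$

and

$$\frac{c(1+\theta)}\theta=1+\theta+\beta(1-\theta)\frac{1+\theta}\theta>1+\omega.$$

Since $GL<1$ and $U\ge\Theta^2$, inequality (10) yields

$$LW<(1-\theta)^2\big[Ls^2-4\beta-k(1+\omega)^2\big].$$

The bracket is nonpositive, because

$$Ls^2\le(2+4k)\omega\le4\beta+k(1+\omega)^2.$$

This proves (N), and Section 5.1 applies. The same computation proves (N) when $\beta=s=0$.

Suppose now that $\beta>(1-p)/(2-p)$. For $c<0$, concavity gives $\Theta\ge-\Theta(|c|,0)\ge-(1-p)-p|c|$. If $\beta\le1$, then while $c<0$,

$$\dot c\ge\beta-(1-\beta)(1-p)-Ce^{-t}.$$

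If $\beta>1$, then $\dot c\ge\beta$ while $c<0$. Thus every mean-field path reaches $c\ge0$ in a bounded time, and the argument of Section 5.1 applies from then on.

**Part (ii).** Here $\beta<0$ and $c(0)\le0$, so $c(t)\le\beta\int_0^te^{-Cv}dv$. Since $\theta=Hc$ with $H\ge C^{-1}$, the claim follows from Lemma 2.

**Part (iii).** Only the case $\sigma_I^2+2A\sigma_{mI}<0$ remains, in which $|A|>\sigma_I^2/(2\epsilon)$. As $\epsilon\to0$, we have $\Delta_*\ge\sigma^2(A)\to\infty$ uniformly in $g$ and $A$. Hence $k\to\infty$ and $s^2\le\sigma_I^2/\Delta_*\to0$. Eventually $Ls^2\le(2+4k)s^2\le k$, so the bracket above is again nonpositive. ∎

The open-loop network is the special case of (1) with feedback vector $0$ and input $Am+I$. Part (i) therefore proves the convergence statement of Proposition 1. The existence of $x^*$ is proved independently in Appendix C.

### 5.3 Proof of Theorem 2

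For $\theta\in[0,1]$, put $z=A\theta$ and $c=\theta+\beta(1-\theta)$. Using $\sigma^2(A)=\Delta_*(1-G)$, we obtain

$$\Gamma(z)=c\Delta_*,\qquad \sigma^2(z)=\Delta_*\big[c^2+s^2(1-\theta)^2-G\theta^2\big].$$

Note that $\sigma(z)>0$, since $zm+I$ has positive overlap with $Am+I$. Concavity gives $Q(c^2\Delta_*)\ge\theta^2q$, and then (3) implies $\Delta(z)\ge c^2\Delta_*$. Thus $\Psi$ is well defined and continuous between $0$ and $A$.

At a point satisfying (12), put $\tilde\Delta=\Delta_*(c^2+y)$. Then

$$\Delta_*W=-\tilde\Delta+g^2Q(\tilde\Delta)+\sigma^2(z),$$

so $W<0$ exactly when $\tilde\Delta>\Delta(z)$. For positive covariance, $K$ is strictly decreasing in its first argument. Since $K(\tilde\Delta,\Delta_*,\Gamma(z))=q\theta$, the condition $W<0$ is equivalent to $\Psi(z)/A>z/A$.

This last inequality holds at $z=0$. If there is no root, it holds up to $A$, which proves (N) and hence convergence.

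Conversely, let $z$ be a root with $\gamma(z)<1$. Let $x^\dagger$ be the accessible open-loop equilibrium for the clamped value $z$. By Lemma 1, the overlap $\Gamma=\langle x^\dagger,x^*\rangle$ satisfies

$$\Gamma=g^2K(\Delta(z),\Delta_*,\Gamma)+\sigma_m^2Az+\sigma_{mI}(A+z)+\sigma_I^2+o(1).$$

We have $\partial_\Gamma K=\mathbb E\phi'(Y)\phi'(Y')$, so the right side has slope at most $\sqrt{\gamma(z)\gamma}<1$. As $\Gamma(z)$ solves the limiting equation, $\Gamma=\Gamma(z)+o(1)$, which is positive.

The readout at $x^\dagger$ is therefore $\Psi(z)+o(1)=z+o(1)$, and the closed-loop velocity there is $o(1)$. By Gronwall's inequality, the output stays within $o(1)$ of $z\ne A$ for any fixed time. This is incompatible with convergence. ∎

### 5.4 Proof of Theorem 3

By symmetry, take $\mu=1$ and the positive sign. For $\mu\ne\nu$, the overlap $\Gamma=\langle x^\mu,x^\nu\rangle$ satisfies $\Gamma=g^2K(\Delta_*,\Delta_*,\Gamma)+o(1)$. Since $|g^2K|\le\gamma|\Gamma|$, we get $\Gamma=o(1)$. The vectors $\phi(x^\mu)$ are then asymptotically orthogonal as well.

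The numbers $\theta_\mu=z_\mu/A$ are the coefficients of the orthogonal projection of $\phi(x)$ on these vectors. If $\psi$ is the residual, then exactly

$$\dot x=-x+\sum_\mu\theta_\mu x^\mu+g\chi\psi.$$

Let $c_\mu=\langle x,x^\mu\rangle/\|x^\mu\|^2$, and define $y$ relative to $x^1$. The proof of Lemma 2 gives mean-field paths with

$$\dot c_\mu=(H_\mu-1)c_\mu,\qquad \dot y\le-y+G(U-\theta_1^2)+\sum_{\nu\ne1}\theta_\nu^2+Ce^{-t}.$$

Here $\theta_\mu=H_\mu c_\mu$ with $H_\mu$ bounded, and $|\theta_1-\Theta(c_1,y)|\le Ce^{-t}|c_1|$. In particular $c_1$ stays positive.

**The leading overlap keeps its lead.** Gaussian differentiation in the covariance gives

$$qH_\mu=\Delta_*\int_0^1\Upsilon(vc_\mu\Delta_*)\,dv,\qquad \Upsilon(\Gamma)=\mathbb E\,\phi'(Y+e^{-t}a_i)\,\phi'(X).$$

The Gaussian $Y$ has variance $\|x-e^{-t}a\|^2$ and covariance $\Gamma$ with $X$. The function $\Upsilon$ is even and is the same for all $\mu$.

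When $a=0$, differentiating (13) three times in $\Gamma$ shows that $\Upsilon''\ge\kappa$ on bounded sets of variances. In general $\Upsilon''=\mathbb E\,\phi'''(Y+e^{-t}a_i)\phi'''(X)$, so $\Upsilon''\ge\kappa-Ce^{-t}$. After adjusting constants, we obtain on mean-field paths

$$H_1-H_\nu\ge(\kappa-Ce^{-t})(c_1^2-c_\nu^2)\qquad\text{whenever }0<|c_\nu|\le c_1.$$

The ratio $\varrho_\nu=c_\nu^2/c_1^2$ starts below one by a fixed margin. As long as it is below one,

$$\dot\varrho_\nu\le-2(\kappa-Ce^{-t})\,c_\nu^2(1-\varrho_\nu).$$

Thus $\frac d{dt}\log(1-\varrho_\nu)\ge2\kappa c_\nu^2-C'e^{-t}$. It follows that $1-\varrho_\nu$ is bounded below and that $\int c_\nu^2\,dt$ is bounded, uniformly in $T$.

**The leading overlap does not vanish.** Apply the computation (11) to $(c_1,y)$. The error $|\theta_1-\Theta|\,|c_1-1/c_1|$ is at most $Ce^{-t}$, so

$$\dot{\mathcal L}\le Ce^{-t}+C\sum_{\nu\ne1}c_\nu^2.$$

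Hence $\mathcal L$ is bounded above, and $c_1$ is bounded below by a positive constant.

We now have $\dot\varrho_\nu\le-\kappa\varrho_\nu+Ce^{-t}$, so the other overlaps tend to zero uniformly. Limits of shifted paths solve (9) with $\beta=s=0$, for which (N) was proved in Section 5.2. Lemmas 4 and 5 conclude the proof as in Section 5.1. ∎

## 6. Conclusions

We have shown that, below the edge of chaos, a least-squares fit at one point controls the dynamics of a large random network far from that point. Two properties of the LS solution are responsible. Its correlations with the bulk amount to replacing the feedback direction by $x^*-I$. Its nonlinear dependence on $x^*$ produces the kernel $K$, whose structure limits the fluctuations and favors the largest overlap.

The results support the geometrical picture of Mastrogiuseppe and Ostojic (2019), and show that local stability is not a sufficient test of training. Any nonzero overlap between input and feedback makes large targets of one sign fail from a generic start, in the sense of Theorem 1(ii).

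Several restrictions should be kept in mind. The global statements hold whp for each admissible initial condition, not simultaneously for all points of $\mathbb R^N$. We have not treated ties in Theorem 3, which include a deterministic start without input. We have not identified the attractor in Theorem 1(ii), or classified all trajectories of negative overlap. The number of targets is fixed, and the proof of Lemma 3 uses that $\phi'$ is a Gaussian scale mixture. Extensions to a growing number of targets and to time-dependent outputs remain open.

## Appendix A

In this section, we prove Lemma 1 by the conditioning argument of Bolthausen (2014).

Orthonormalize the queries of a probe into $e_1,\dots,e_r$, choosing an arbitrary new direction whenever a query is redundant. Each $e_j$ is determined by the preceding data. Given those data, the restriction of $\chi$ to the orthogonal complement of $e_1,\dots,e_{j-1}$ retains its original law. By induction, the $\chi e_j$ are independent standard Gaussian vectors, independent of the input and auxiliary vectors.

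Thus $V$ lies in the span of a fixed number of independent standard Gaussian vectors. Their Gram matrix tends to the identity, and their empirical law converges together with its fourth moments. These properties are uniform over bounded linear combinations, so the coefficients may be random. This proves (b) and the first part of (a) for vectors determined by a probe. The statements involving $a$ follow from Chebyshev's inequality and a finite net of coefficients.

Probes can be concatenated and $\|\chi\|\le3$ whp, so (a) and (b) extend by approximation.

The fourth moment bound and Hölder's inequality also give, whp, for all $h\in V$ and all diagonal $E$ with entries in $[-1,1]$,

$$\|Eh\|\le2\big(N^{-1}\operatorname{tr}E^2\big)^{1/4}\|h\|. \tag{A1}$$

Since $\phi$ and $\phi'$ are 1-Lipschitz, the first claim of (c) follows.

Finally, $x(t)-e^{-t}a$ obeys an equation whose Lipschitz constant is bounded whp. An Euler scheme with a fixed number of steps approximates it to any accuracy, and each iterate is accessible by (b). For the trained dynamics this uses the accessibility of $x^*$, whose proof in Appendix C needs only the preceding parts of the lemma. ∎

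## Appendix B

In this section, we prove Lemma 3.

**The kernel.** The product formula

$$\phi'(x)=\prod_{j\text{ odd}}\Big(1+\frac{4x^2}{\pi^2j^2}\Big)^{-2}$$

shows that $\phi'(x)=\mathbb Ee^{-\Lambda x^2}$, with $\Lambda$ a sum of independent gamma variables. So $\phi'/2$ is the density of $\sqrt SZ$ for a random variance $S>0$, and $\phi(x)=\mathbb E\operatorname{sign}(x+\sqrt SZ)$ (Andrews and Mallows, 1974). The Gaussian arcsine formula gives, with $S'$ an independent copy of $S$,

$$K(\Delta,\Delta',\Gamma)=\frac2\pi\,\mathbb E\arcsin\frac{\Gamma}{\sqrt{(\Delta+S)(\Delta'+S')}}. \tag{13}$$

Since $\phi^2=1-\phi'$, we also have $Q(\Delta)=1-\mathbb E(1+2\Lambda\Delta)^{-1/2}$, which is increasing and concave. In particular,

$$U\le1+p\,(c^2+y-1). \tag{B1}$$

**A concave mean.** Use the coordinates $\xi_1=y/c^2$ and $\xi_2=1/c^2$. By (13),

$$\alpha\Theta=\mathbb Ef(R),\qquad f(R)=\arcsin R^{-1/2},\qquad R=\Big(1+\frac{S'}{\Delta_*}\Big)\Big(1+\xi_1+\frac{S}{\Delta_*}\xi_2\Big).$$

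The variable $R$ is affine in $(\xi_1,\xi_2)$. We claim that $\mathcal M=f^{-1}(\mathbb Ef(R))=\csc^2(\alpha\Theta)$ is concave. The argument is the classical one for generalized means (Hardy et al., 1952, §3.16).

We have $f'<0<f''$. In terms of the angle $t=f(R)\in(0,\pi/2)$,

$$\frac{f'^2}{f''}=\frac{\sin2t}{2(2+\cos2t)}.$$

This is concave in $t$, because the second derivative of $\sin v/(2+\cos v)$ equals $2\sin v\,(\cos v-1)/(2+\cos v)^3$, which is nonpositive on $[0,\pi]$. Jensen's inequality gives

$$\mathbb E\big[(f'^2/f'')(R)\big]\le(f'^2/f'')(\mathcal M).$$

Differentiate along a segment in $\xi_1,\xi_2>0$. This is justified because, locally, $R$ is bounded away from $1$ and $|\dot R|\le CR$. By the Cauchy–Schwarz inequality,

$$f''(\mathcal M)\dot{\mathcal M}^2+f'(\mathcal M)\ddot{\mathcal M}=\mathbb E[f''(R)\dot R^2]\ge\frac{(\mathbb E[f'(R)\dot R])^2}{\mathbb E[(f'^2/f'')(R)]}\ge f''(\mathcal M)\dot{\mathcal M}^2.$$

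Thus $\ddot{\mathcal M}\le0$. Concavity extends to $\xi_1=0$ by continuity.

**The tangent plane.** By (7), the derivatives of $\Theta$ in $(\xi_1,\xi_2)$ at $(0,1)$ are $(p-L)/2$ and $-p/2$. Bounding $\mathcal M$ by its tangent plane there gives

$$c^2\,\mathcal T(\Theta)\le(L-p)y+p(1-c^2),\qquad \mathcal T(\theta)=\frac{\tan\alpha}\alpha\Big(\frac{\sin^2\alpha}{\sin^2\alpha\theta}-1\Big).$$

Together with (B1), this yields

$$Ly-(U-\Theta^2)\ge c^2\,\mathcal T(\Theta)-(1-\Theta^2). \tag{B2}$$

Let $P(t)=t\,\mathcal T(\sqrt t)$. The Taylor coefficients of $(v/\sin v)^2$ in $v^2$ are positive, so those of $P$ of degree at least two are positive. Its series converges at $t=1$ and at $t=\Theta^2$, since $\alpha$ and $\alpha\Theta$ are below $\pi/2$. Moreover $P(1)=0$, $P'(1)=-1$ and $P(0)=1+k$. For $j\ge2$ and $t\ge0$,

$$t^j-1-j(t-1)=(1-t)^2\sum_{i=0}^{j-2}(j-1-i)t^i\ge(j-1)(1-t)^2,$$

with equality at $t=0$. Summing over $j$ gives $k>0$ and $P(t)\ge(1-t)+k(1-t)^2$. Substitution in (B2) proves (10).

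**The bound on $L$.** Let $u(x)=\mathbb Ee^{-\Lambda x^2}$ for any positive variable $\Lambda$ such that $u$ is integrable. Put $\ell=\sqrt{\pi/\Lambda}$, so that $\mathbb E\ell=\int u$. By Jensen's inequality,

$$\mathbb Eu(X)=\mathbb E\frac{\ell}{\sqrt{\ell^2+2\pi\Delta_*}}\le\Big(1+\frac{2\pi\Delta_*}{(\int u)^2}\Big)^{-1/2}.$$

Apply this to $\phi'$ and $\phi'^2$, whose integrals are $2$ and $4/3$. With $\nu=1-q=\mathbb E\phi'(X)$, we get $\pi\Delta_*/2\le(1-\nu^2)/\nu^2$ and $\mathbb E\phi'(X)^2\le(1+9\pi\Delta_*/8)^{-1/2}$. Hence

$$L\le\frac{4(1+\nu)}{\pi\nu\sqrt{9-5\nu^2}}.$$

If $\nu\ge1/2$, this is at most $6/\pi<2$. If $\nu\le1/2$, it gives $(1-q^2)L\le18/(\pi\sqrt{31})<6/5$.

On the other hand, $(1+k)\alpha^3=\tan\alpha-\frac12\sin2\alpha$, and $\frac12\sin2\alpha\le\alpha-\frac23\alpha^3+\frac2{15}\alpha^5$. So $k\alpha^3$ is at least the sum of the terms of degree seven and higher in the series of $\tan\alpha$. By the partial fraction expansion of the tangent, its coefficient of degree $2j+1$ is at least $2(2/\pi)^{2j+2}$. Therefore

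$$4k\ge\frac{128}{\pi^4}\frac{q^4}{1-q^2}\ge\frac54\frac{q^4}{1-q^2}.$$

Finally, $(1-q^2)(2+4k)\ge2-2q^2+\frac54q^4\ge\frac65$. This proves $L\le2+4k$. ∎

## Appendix C

In this section, we construct $x^*$ and prove Lemma 5. A small value of $\|x-x^*\|$ allows a few units to deviate strongly, so the spectrum of the Jacobian at $x^*$ is not enough.

### C.1 Products of random and diagonal matrices

We use the theorem of Bai and Yin (1986): for each fixed $j$, $\limsup_N\|\chi^j\|\le j+1$ almost surely. The moment comparison below is modeled on that of Bandeira and van Handel (2016).

**Lemma 6.** *Fix $j\ge1$ and $0<d\le1$. Let $D_1,\dots,D_{j-1}$ be deterministic diagonal matrices with entries in $[0,1]$ and $N^{-1}\operatorname{tr}D_i^2\le d^2$. For large $N$, uniformly in these matrices, $\Pi=\chi D_{j-1}\chi\cdots D_1\chi$ satisfies*

$$\mathbb P\big(\|\Pi\|>2(j+2)d^{j-2}\big)\le e^{-\kappa N}.$$

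*Proof.* Expand $\mathbb E\operatorname{tr}(\Pi\Pi^T)^l$ by Wick's formula. Each pairing groups the summation indices into classes, with one free sum per class.

There are $2l$ indices lying between a factor $\Pi$ and a factor $\Pi^T$, and they carry no diagonal weight. Every other index carries a weight and is the column index of exactly one factor $\chi$. The pairing therefore identifies it with a different index.

Let $N'=\lceil Nd^2\rceil$. A class containing only weighted indices has at least two of them, so its sum is at most $N'$. There are at most $2l$ other classes, each with sum at most $N\le N'/d^2$.

Let $\chi'$ be the Gaussian matrix of size $N'$ with variance $1/N'$. Comparing with the same expansion for $\chi'$, without weights, we obtain

$$\mathbb E\|\Pi\|^{2l}\le d^{-4l}\,(N'/N)^{jl}\,N'\;\mathbb E\|\chi'^j\|^{2l}.$$

The event $\{\|\chi'\|\le3,\ \|\chi'^j\|\le j+3/2\}$ has probability at least $1/2$ for large $N$. On a small fixed Hilbert–Schmidt neighborhood of it, $\|\chi'^j\|\le j+2$. By Gaussian concentration, this bound fails with probability at most $e^{-\kappa' N}$.

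Take $l=\lfloor\eta N\rfloor$ with $\eta$ small. Gaussian concentration also gives $\mathbb E\|\chi'\|^{4jl}\le4^{4jl}$. By the Cauchy–Schwarz inequality, $\mathbb E\|\chi'^j\|^{2l}\le2(j+2)^{2l}$ for small enough $\eta$. Markov's inequality bounds the required probability by $CN4^{-l}$. ∎

### C.2 Local contraction

Let $J=g\chi+B$, where $B$ is either zero or the trained feedback matrix. Write $D(x)=\operatorname{diag}\phi'(x)$.

**Lemma 7.** *Given $C_0,\lambda>0$, there are $\tau,\epsilon>0$ with the following property. Let $\bar x$ be accessible with $\|\bar x\|^2=\Delta_*+o(1)$, and let $\|B\|\le C_0$ whp. Suppose that for every accessible $h$ and every $t\ge0$,*

$$\|e^{t(JD(\bar x)-1)}h\|\le C_0e^{-\lambda t}\|h\|+o(1). \tag{C1}$$

*Then whp, for all continuous paths $x(t)$ staying within $\epsilon$ of $\bar x$, the propagator $\mathcal P$ of $\dot h=(JD(x(t))-1)h$ satisfies $\|\mathcal P(\tau,0)\|\le1/2$.*

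*Proof.* Choose $d\le1$ with $\mathbb E\phi'(X)^2<d^2$ and $gd<1$. Choose a probe that determines $\hat x$ within $\epsilon$ of $\bar x$. With $e_j$ as in Appendix A and unused Gaussian vectors $\zeta_j$, set

$$\tilde\chi=\chi+\sum_j(\zeta_j-\chi e_j)\langle e_j,\cdot\rangle.$$

This matrix has the law of $\chi$ and is independent of the probe. Let $\tilde{\mathcal P}$ be the propagator along the same path $x(t)$, with $g\tilde\chi$ in place of $J$.

*The independent bulk.* If $\|x-\hat x\|\le2\epsilon$, at most $4\epsilon N$ entries of $D(x)$ differ from those of $D(\hat x)$ by more than $\sqrt\epsilon$. Round those entries down to multiples of $\sqrt\epsilon$, and replace the others by the entries of $D(\hat x)$. This gives a net of accuracy $\sqrt\epsilon$ in operator norm. Its size is at most $e^{\eta(\epsilon)N}$, where $\eta(\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$, its elements satisfy the trace condition of Lemma 6 whp.

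Fix $j_0$ and apply Lemma 6 conditionally on the probe. For small $\epsilon$, a union bound shows that whp

$$\|\tilde\chi D(x_j)\cdots\tilde\chi D(x_1)\|\le3(j+2)d^{j-2}$$

for all $j\le j_0$ and all $x_1,\dots,x_j$ in the ball. Longer products have norm at most $3^j$. Given $\tau$, choose $j_0$ so that $\sum_{j>j_0}(3g\tau)^j/j!\le1$. The Dyson series then gives, for $t\le\tau$,

$$\|\tilde{\mathcal P}(t,0)\|\le e^{-t}\big[3d^{-2}(gdt+2)e^{gdt}+1\big]\le C_1e^{-\lambda_1t}.$$

The constants $C_1,\lambda_1>0$ do not depend on $\tau$ or on the probe.

*The finite-rank part.* The matrix $J-g\tilde\chi$ has norm at most $C_0+6g$. Its range lies in the span of a fixed number of independent standard Gaussian vectors, all accessible.

For $h$ in this span, $h(t)=e^{t(JD(\bar x)-1)}h$ is accessible, by Lemma 1 and truncation of the exponential series. By (A1) and approximation,

$$\|(D(x)-D(\bar x))h(t)\|\le C_\tau\sqrt\epsilon\,\|h\|.$$

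A finite net makes this bound and (C1) uniform over unit vectors $h$ in the span and over $t\le\tau$. The constant $C_\tau$ does not depend on the probe. Variation of constants then gives

$$\|\mathcal P(\tau,t)(J-g\tilde\chi)\|\le C_2e^{-\lambda(\tau-t)}+C_\tau\sqrt\epsilon,$$

with $C_2$ independent of $\tau$ and of the probe. Finally,

$$\mathcal P(\tau,0)=\tilde{\mathcal P}(\tau,0)+\int_0^\tau\mathcal P(\tau,t)(J-g\tilde\chi)D(x(t))\tilde{\mathcal P}(t,0)\,dt.$$

The norm of this expression is at most $C(1+\tau)e^{-\min(\lambda,\lambda_1)\tau}+C_\tau\sqrt\epsilon$. Choose $\tau$ large, and then $\epsilon$ small. ∎

### C.3 Construction of the open-loop equilibrium

For $B=0$, condition (C1) holds with $C_0=1$ and $\lambda=1-\sqrt\gamma$. Indeed, $\phi'^2$ decreases with $|x|$, so $\mathbb E[X^2\phi'(X)^2]\le\Delta_*\mathbb E\phi'(X)^2$. Decomposing an accessible $h$ along $\bar x$ and its orthogonal complement, Lemma 1 gives

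$$\|g\chi D(\bar x)h\|\le\sqrt\gamma\,\|h\|+o(1). \tag{C2}$$

Let $\hat x^0=\sqrt{\Delta_*}\,\zeta$ with $\zeta$ standard Gaussian, and define

$$\hat x^{j+1}=g\chi\phi(\hat x^j)+Am+I.$$

These vectors are accessible, with squared norms $\Delta_*+o(1)$. Since $\partial_\Gamma K(\Delta_*,\Delta_*,\Gamma)\le\mathbb E\phi'(X)^2$,

$$\|\hat x^{j+1}-\hat x^j\|\le\sqrt\gamma\,\|\hat x^j-\hat x^{j-1}\|+o(1).$$

The open-loop velocity at $\hat x^j$ equals $\hat x^{j+1}-\hat x^j$. Its norm is thus at most a geometrically decreasing number $\eta_j$, whp.

Apply Lemma 7 at $\hat x^j$. The vector field has a bounded Lipschitz constant. So there is a radius $\epsilon'$, independent of large $j$, such that trajectories starting within $\epsilon'$ of $\hat x^j$ stay within $\epsilon$ until time $\tau$. On this smaller ball, the time-$\tau$ map contracts by $1/2$ and moves the center by $O(\eta_j)$. It has a unique fixed point, at distance $O(\eta_j)$ from $\hat x^j$.

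This point is an equilibrium, because its velocity satisfies $\dot x=\mathcal P(\tau,0)\dot x$. Since $\sum_j\eta_j<\infty$, uniqueness shows that any two sufficiently large values of $j$ give the same point whp. This point is $x^*$. It is accessible, and its squared norm is $\Delta_*+o(1)$.

### C.4 Proof of Lemma 5

We verify (C1) at $\bar x=x^*$. Write the linearized solution as $h=vx^*+w$, with $w$ orthogonal to $x^*$. By Lemma 1(a), the linearized change in $\theta$ is $pv+o(1)$. Linearizing (6), and using Lemma 1(b) and (C2), gives

$$\dot v=\big((1-\beta)p-1\big)v+o(1),\qquad \frac d{dt}\|w\|\le-(1-\sqrt\gamma)\|w\|+C|v|+o(1).$$

This triangular system implies (C1).

In the setting of Section 3.2, write $h=\sum_\mu v_\mu x^\mu+w$ at $\bar x=x^1$, with $w$ orthogonal to all $x^\mu$. Up to $o(1)$, we have $\dot v_1=(p-1)v_1$ and, for $\nu\ne1$, $\dot v_\nu=(p_0-1)v_\nu$, where

$$p_0=\frac{\Delta_*(\mathbb E\phi'(X))^2}q=\frac{(\mathbb E[X\phi(X)])^2}{\Delta_*q}<1$$

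by the Cauchy–Schwarz inequality. The bound on $w$ holds with $\sum_\mu|v_\mu|$ in place of $|v|$, so (C1) follows again.

By Lemma 7, the time-$\tau$ map contracts a ball of fixed radius around the equilibrium by a factor $1/2$. Iterating it proves Lemma 5. ∎
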